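\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ach}{\alpha_{\mathsf{CH}}}
\newcommand{\dch}{\delta_{\mathsf{CH}}}
\newcommand{\perr}{P_{\mathsf{err}}}
\newcommand{\est}{\widehat{\theta}}
\newcommand{\Bin}{\mathsf{Bin}}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathsf{TV}}}

\title{Conditional Testing and Private Estimation: \\
  Short Proofs of the Barber--Duchi Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  We give short, self-contained proofs of the two principal theorems of Barber
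  and Duchi on privacy and statistical risk. One identifies approximate
  differential privacy with the hardness of testing conditionally on the
  output. The other is the packing inequality behind the minimax rate for
  private mean estimation. The first reduces to conditioning on one event built
  from a coin toss, and the second to a scalar linear recursion. Both arguments
  apply throughout the range of the privacy parameters, and both give constants
  at least as good as the original ones.
\end{abstract}

\section{Introduction}

This paper concerns two basic questions about differential
privacy~\cite{DMNS,DKMMN}: what it prevents an adversary from learning, and what
it prevents a statistician from estimating. Barber and Duchi~\cite{BD} answer
each with a theorem. Their Theorem~1 says that differential privacy is
equivalent, up to a change of parameters, to the impossibility of testing
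between neighboring samples, even after processing the output and conditioning
on it. Their Theorem~3 bounds the probability that a private estimator
identifies one of many mixture distributions. It is the source of their
dimension-dependent lower bounds, including the optimal rate for the mean of a
distribution with $k$ moments. Our aim is to simplify the proofs of both
theorems with no loss in their conclusions.

The only proof of the equivalence that we know is the original
one~\cite[Appendix~A.3]{BD}. Its harder half appends a uniform variable to the
output, thins an event and its complement by two different thresholds, verifies
that enough mass survives, and estimates two conditional errors separately to
reach a contradiction. We keep the idea of appending independent randomness, but
we use it to \emph{enlarge} the event. The requirement on the mass then holds
automatically, and the theorem follows by rearranging one inequality.

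The packing inequality descends from arguments of Hardt and Talwar~\cite{HT} and
Beimel et al.~\cite{BBKN}; Vadhan~\cite{Vadhan} surveys the version for fixed
datasets. For random samples, Barber and Duchi first compare the output laws of
two mixtures, by coupling the samples, applying group privacy and truncating the
coupling~\cite[Lemma~2]{BD}. They then carry the truncation error through a sum
over all pairs of hypotheses. Later work develops the coupling method for more
general families, though the bounds stated there do not contain the original
one. The private Fano inequality of Acharya, Sun and
Zhang~\cite[Theorem~2]{ASZ} is stated for pure privacy and has an extra factor
of ten in the exponent. In that of Lalanne, Garivier and
Gribonval~\cite[Theorem~3]{LGG}, the privacy term that improves with the number
of hypotheses also requires pure privacy. The packing lemma of Cai, Wang and
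Zhang~\cite[Lemma~B.1]{CWZ} allows approximate privacy, with unspecified
constants.

Our proof needs neither the comparison lemma nor a coupling of the samples. We
fix the positions at which the informative mixture component appears and follow
a single probability, that of naming a randomly chosen hypothesis, as the data
at those positions are switched to that hypothesis. The individual devices are
familiar, and the simplification comes from their arrangement. The mixture
indicators and the use of a binomial median are from~\cite{BD}. Switching one
coordinate at a time is the hybrid argument that underlies group privacy, and a
random pair of hypotheses replaces the usual double sum. Bounding the error
conditionally before averaging is also the order used in~\cite{LGG}.

Section~\ref{sec:definitions} gives the definitions and the equivalence.
Section~\ref{sec:lower} gives the packing inequality and derives the lower bound
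for mean estimation, which Section~\ref{sec:upper} shows to be tight under pure
privacy. Two statements need correction as printed in~\cite{BD}: a radius in
Theorem~3 must be halved, and the bound for means needs a restriction on
$\delta$. We give counterexamples where these points arise.
Section~\ref{sec:summary} compares the results, and the appendices prove the
theorems, which we number as in~\cite{BD}. The proofs in the appendices invoke
no result from the literature.

\paragraph{Notation}
A channel $Q$ is a Markov kernel that maps a sample $x \in \cX^n$ to an output
law $Q(\cdot \mid x)$. Two samples are \emph{neighbors} if they differ in at
most one entry. All sets and tests are measurable. We write
$\tv{P - P'} = \sup_A |P(A) - P'(A)|$, use $\Bin(n,p)$ for a binomial variable
and $\wedge$ for a minimum, and let $\gtrsim$ hide a universal constant.

\section{Definitions of privacy and their equivalence}
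\label{sec:definitions}

\subsection{Differential privacy}

We use the approximate form of the definition, due to Dwork et
al.~\cite{DKMMN}. Pure privacy~\cite{DMNS} is the case $\delta = 0$.

\begin{definition}
  For $\alpha, \delta \ge 0$, call $Q$ \emph{$(\alpha,\delta)$-differentially
  private}, or $(\alpha,\delta)$-DP, when all neighbors $x, x'$ and sets $A$
  satisfy
  \begin{equation}
    \label{eqn:dp}
    Q(A \mid x) \le e^\alpha Q(A \mid x') + \delta.
  \end{equation}
\end{definition}

\noindent
Inequality~\eqref{eqn:dp} remains true when $x$ and $x'$ are drawn from product
laws that differ in at most one factor. To see this, integrate it over the
$n-1$ shared entries and the two versions of the remaining entry.

\subsection{Testing conditionally on the output}

The next definition, from~\cite{BD}, lets the adversary restrict attention to
any set of outputs that is not too rare.

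\begin{definition}
  Call $Q$ \emph{$(\ach,\dch)$-conditional hypothesis testing private} (CHTP)
  when the following holds. If $\mu$ and $\mu'$ are the output laws of two
  neighbors, and $\mu(A)$ and $\mu'(A)$ are both positive and at least $\dch$,
  then every $\{0,1\}$-valued test $\psi$ has
  \begin{equation}
    \label{eqn:chtp}
    \mu(\psi = 1 \mid A) + \mu'(\psi = 0 \mid A) \ge 1 - \ach.
  \end{equation}
\end{definition}

Write $Q' \preceq Q$ if $Q'$ is obtained by passing the output of $Q$ through a
further Markov kernel, which does not see the sample.

\begin{theorem}
  \label{thm:equivalence}
  \textup{(i)} Let $\alpha > 0$. Every $(\alpha,\delta)$-DP channel is
  $(\ach,\dch)$-CHTP with
  \[
    \ach = (1 + e^{-\alpha})(1 - e^{-2\alpha})
    \quad \text{and} \quad
    \dch = \frac{\delta}{e^{2\alpha} - e^\alpha}.
  \]
  \textup{(ii)} Let $0 \le \ach < 1$ and $\dch \ge 0$, and put
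  $\lambda = (1 + \ach)/(1 - \ach)$. If every $Q' \preceq Q$ is
  $(\ach,\dch)$-CHTP, then all neighbors $x, x'$ and sets $B$ satisfy
  \begin{equation}
    \label{eqn:max}
    Q(B \mid x) \le \max\left\{\lambda^2 Q(B \mid x'),\ \lambda \dch\right\}.
  \end{equation}
  In particular, $Q$ is $(2 \log \lambda, \lambda \dch)$-DP.
\end{theorem}

\noindent
The proof is in Appendix~\ref{sec:proof-equivalence}. The parameters in both
directions are those of~\cite[Theorem~1]{BD}. Inequality~\eqref{eqn:max} is
somewhat stronger than the conclusion there, since it has a maximum in place of
a sum.

\section{Lower bounds for population parameters}
\label{sec:lower}

We now suppose that the sample is i.i.d.\ and that the channel releases an
estimate $\est$ of a parameter of its distribution.

\subsection{Lower bounds under total variation privacy}

A channel is $\alpha$-total variation private if the output laws of any two
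neighbors are within total variation distance $\alpha$. For completeness we
record the remaining theorem of~\cite{BD}, which concerns this weaker notion. We
do not use it later.

\begin{theorem}
  \label{thm:contraction}
  Let $M_0^n$ and $M_1^n$ be the output laws of an $\alpha$-total variation
  private channel on samples drawn from $P_0^n$ and $P_1^n$. Then
  \[
    \tv{M_0^n - M_1^n} \le \big(n \alpha \tv{P_0 - P_1}\big)
    \wedge \tv{P_0^n - P_1^n}.
  \]
\end{theorem}

\noindent
The argument, in Appendix~\ref{sec:proof-contraction}, is essentially the
original telescoping, phrased so as to save a factor of two.

\subsection{Lower bounds under differential privacy}

Fix $p \in [0,1]$, a distribution $P_0$, and distributions $P_\nu$ indexed by a
finite set $\cV$ of size $N \ge 2$. Let
\[
  P_{\theta_\nu} = (1 - p) P_0 + p P_\nu,
\]
and let $\theta_\nu$ be the parameter of this mixture. Given pairwise disjoint
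sets $A_\nu$ of outputs, the average error of an estimator is
\[
  \perr = \frac{1}{N} \sum_{\nu \in \cV}
  P_{\theta_\nu}\big(\est \notin A_\nu\big).
\]
Each probability is over $n$ independent observations from $P_{\theta_\nu}$ and
the randomness of the channel.

\begin{theorem}
  \label{thm:packing}
  Let $\est$ be $(\alpha,\delta)$-DP with $\alpha > 0$. For every integer
  $m \ge 0$,
  \begin{equation}
    \label{eqn:packing}
    \perr \ge \P\big(\Bin(n,p) \le m\big) \cdot
    \frac{1 - \delta_m}{1 + e^{\alpha m}/(N - 1)},
    \qquad \text{where } \delta_m = \delta\,\frac{e^{\alpha m} - 1}{e^\alpha - 1}.
  \end{equation}
  In particular, for $m = \lceil np \rceil$,
  \begin{equation}
    \label{eqn:original}
    \perr \ge
    \frac{(N - 1)\left(\frac{1}{2} e^{-\alpha m}
      - \delta\,\frac{1 - e^{-\alpha m}}{1 - e^{-\alpha}}\right)}
    {1 + (N - 1) e^{-\alpha m}}.
  \end{equation}
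\end{theorem}

\noindent
We prove the theorem in Appendix~\ref{sec:proof-packing}.

Inequality~\eqref{eqn:original} is the bound of~\cite[Theorem~3]{BD}, where the
$A_\nu$ are balls around the $\theta_\nu$. The radius printed there is the
minimum distance $\rho^*$ between these parameters. The proof there requires
disjoint balls, however, so the radius should be read as $\rho^*/2$ (with open
balls). This correction is necessary. For two distinct real parameters, the
constant estimator at their midpoint is perfectly private and never errs by
$\rho^*$, whereas the right side of~\eqref{eqn:original} is positive when
$\delta = 0$. Our statement covers every radius for which the balls are
disjoint.

\subsubsection{Mean estimation with bounded moments}

For $k > 1$ and $r > 0$, let $\mathfrak{M}_n$ be the infimum, over
$(\alpha,\delta)$-DP estimators, of $\sup_P \E\|\est - \E_P[X]\|_2^2$, where $P$
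ranges over distributions on $\R^d$ with $\E_P\|X\|_2^k \le r^k$. We apply
Theorem~\ref{thm:packing} to the mixtures constructed in~\cite{BD}.

\begin{proposition}
  \label{prop:mean}
  Let $\alpha > 0$ and $L = d \wedge \log\big(1 + (e^\alpha - 1)/\delta\big)$,
  with $L = d$ if $\delta = 0$. Then
  \[
    \mathfrak{M}_n \gtrsim \frac{r^2}{n}
    + r^2 \left(\frac{L}{n \alpha} \wedge 1\right)^{2 - 2/k}.
  \]
\end{proposition}

\begin{proof}
  The term $r^2/n$ is the classical two-point bound for the mean of a
  distribution on $\{-r e_1, r e_1\}$, which holds for all estimators, private
  or not~\cite[Chapter~2]{Tsybakov}. For the second term, set
  \[
    p = \frac{L}{4 n \alpha} \wedge 1
    \quad \text{and} \quad
    m = \left\lfloor \frac{L}{2\alpha} \right\rfloor.
  \]
  Let $\cV$ be a maximal subset of the unit ball with pairwise distances at
  least $1/2$. The balls of radius $1/2$ around its points cover the unit ball,
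  so $N \ge 2^d$. Take $P_0$ and $P_\nu$ to be the point masses at $0$ and
  $r p^{-1/k} \nu$. Each mixture satisfies the moment condition and has mean
  $\theta_\nu = r p^{1 - 1/k} \nu$. The open balls $A_\nu$ of radius
  $r p^{1 - 1/k}/4$ around these means are disjoint.

  Markov's inequality gives $\P(\Bin(n,p) > m) \le np/(m+1) \le 1/2$. Next,
  $e^{\alpha m} - 1 \le e^{L/2} - 1 \le (e^L - 1)/2$, so $\delta_m \le 1/2$.
  Finally, $e^{\alpha m} \le e^{d/2} \le N \le 2(N - 1)$. Hence
  \eqref{eqn:packing} gives $\perr \ge 1/12$, and
  $\mathfrak{M}_n \ge r^2 p^{2 - 2/k}/192$.
\end{proof}

If $\delta \le \alpha^2$, then
$L \ge \frac{1}{2}(d \wedge \log\frac{1}{\delta})$, and we obtain the rate
printed in~\cite[Proposition~4]{BD}, which has $d \wedge \log\frac{1}{\delta}$
in place of $L$. For every $\delta$, our logarithm is at least the quantity
$\log\frac{1 - e^{-\alpha}}{4 \delta e^\alpha}$ that the proof there produces.
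The printed rate cannot hold without some relation between $\alpha$ and
$\delta$. Indeed, for $k \ge 2$ and independent fair bits $B_i$, the estimator
$\frac{2}{n} \sum_i B_i X_i$ is $(0,\frac{1}{2})$-DP and has risk at most
$2r^2/n$, while the printed rate at $\alpha = 1/n$ and $\delta = 1/2$ is of
order $r^2$.

\section{A matching upper bound for mean estimation}
\label{sec:upper}

To complete the determination of the rate under pure privacy, we recall the
truncated mean of~\cite[Section~4]{BD}. Nothing in this section is new.

\begin{proposition}
  If $k \ge 2$ and $\alpha > 0$, then
  $\mathfrak{M}_n \le r^2/n + 9 r^2 \big(\frac{d}{n\alpha} \wedge 1\big)^{2 - 2/k}$.
\end{proposition}

\begin{proof}
  If $d \ge n\alpha$, release $0$. Otherwise, project each observation onto the
  ball of radius $T = r (n\alpha/d)^{1/k}$ and average. One observation moves
  this average by at most $2T\sqrt{d}/n$ in $\ell_1$, so adding independent
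  Laplace noise of scale $2T\sqrt{d}/(n\alpha)$ to each coordinate makes it
  $(\alpha,0)$-DP. The variance of the average is at most $r^2/n$, its bias has
  norm at most $\E[\|X\|_2 \mathbf{1}\{\|X\|_2 > T\}] \le r^k/T^{k-1}$, and the
  noise has second moment $8 T^2 d^2/(n\alpha)^2$. Adding the variance, the
  squared bias and the noise term gives the claim.
\end{proof}

\section{Summary and an open question}
\label{sec:summary}

Table~\ref{table:summary} lists, for the two principal theorems, the steps of
the original proofs and what replaces them. One ingredient of the original
packing argument remains: the fact that $\Bin(n,p)$ has a median no larger than
$\lceil np \rceil$. We use it only to pass from~\eqref{eqn:packing}
to~\eqref{eqn:original}, so the rate for mean estimation does not depend on it.
Any proof of~\eqref{eqn:original} must establish this fact at least implicitly,
because~\eqref{eqn:original} implies it (Appendix~\ref{sec:necessity}).

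\begin{table}[ht]
  \centering
  \small
  \begin{tabular}{|l||p{4.5cm}|p{3.5cm}|p{3.3cm}|}
    \hline
    Result & Proof in~\cite{BD} & Proof here & Gain \\
    \hline\hline
    Theorem~\ref{thm:equivalence}(i)
      & Privacy applied to a numerator and a denominator
      & Symmetry and one use of privacy
      & Factor $e^{2\alpha}$ in the testing error \\
    \hline
    Theorem~\ref{thm:equivalence}(ii)
      & Two thinned events, mass estimates, two error estimates
      & One coin and one inequality
      & Maximum in place of a sum \\
    \hline
    Theorem~\ref{thm:packing}
      & Coupling, truncation, comparison lemma, sum over pairs
      & One scalar recursion
      & Any cutoff $m$; smaller term in $\delta$ \\
    \hline
  \end{tabular}
  \caption{\label{table:summary} The original arguments and their replacements.}
\end{table}

The recursion in our proof follows only the probability of one event, although
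privacy also constrains the probability of its complement. We therefore do not
expect~\eqref{eqn:packing} to be exact in general, and we leave open the
smallest possible value of $\perr$ for given $n$, $p$, $N$, $\alpha$ and
$\delta$.

\appendix

\section{Proof of the equivalence (Theorem~\ref{thm:equivalence})}
\label{sec:proof-equivalence}

Throughout, $\mu$ and $\mu'$ are the output laws of $Q$ at two neighbors.

\subsection{From differential privacy to conditional testing}

Fix an admissible set $A$ and a test $\psi$. Let $R = \{\psi = 1\}$, and let
$s = \mu(R \mid A) + \mu'(R^c \mid A)$ be the left side of~\eqref{eqn:chtp}.
Exchanging $(\mu, R)$ with $(\mu', R^c)$ does not change $s$, so we may assume
$\mu(A) \le \mu'(A)$. Applying~\eqref{eqn:dp} to $A \cap R$ gives
\[
  \mu'(A) - \delta
  \le e^\alpha \mu(A \cap R) + \mu'(A \cap R^c)
  \le e^\alpha s\, \mu'(A).
\]
Since $\delta/\mu'(A) \le e^{2\alpha} - e^\alpha$, we obtain
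$e^\alpha s \ge 1 + e^\alpha - e^{2\alpha} = e^{3\alpha}(1 - \ach)$. Thus
$s \ge e^{-2\alpha} s \ge 1 - \ach$. \qed

\subsection{From conditional testing to differential privacy}

Let $u = \mu(B)$, $v = \mu'(B)$ and $t = u/\lambda \le 1$. If $t \le \dch$,
then~\eqref{eqn:max} holds. Otherwise, let $Q' \preceq Q$ release the output $Y$
of $Q$ together with an independent coin that shows heads with probability $t$,
and condition on
\[
  A = \{Y \in B \text{ or the coin shows heads}\}.
\]
At the two neighbors, $A$ has probabilities $t + (1-t)u$ and $t + (1-t)v$, both
at least $t > \dch$. So~\eqref{eqn:chtp} applies to $Q'$ and the test
$\mathbf{1}\{Y \notin B\}$, and it reads
\[
  \frac{u}{t + (1-t)u} - \frac{v}{t + (1-t)v} \le \ach.
\]
Clear the denominators, which are at most $t + u$ and $t + v$. Since
$u = \lambda t$ and $\ach(1 + \lambda) = \lambda - 1$,
\[
  t(\lambda t - v) \le \ach (t + u)(t + v) = (\lambda - 1)\, t\, (t + v).
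\]
This rearranges to $t \le \lambda v$, that is, $u \le \lambda^2 v$. \qed

\section{Proofs of the lower bounds}

\subsection{Proof of Theorem~\ref{thm:contraction}}
\label{sec:proof-contraction}

If a function takes values in an interval of length $c$, its integrals under $P$
and $P'$ differ by at most $c\tv{P - P'}$. The function $x \mapsto Q(A \mid x)$
takes values in $[0,1]$, which gives the second bound. As a function of any one
entry, it takes values in an interval of length $\alpha$. Replacing the $n$
factors $P_0$ by $P_1$ one at a time gives the first bound. \qed

\subsection{Proof of Theorem~\ref{thm:packing}}
\label{sec:proof-packing}

To sample from $P_{\theta_\nu}^n$, put each position in a set $S$ independently
with probability $p$, and then draw independent observations from $P_\nu$ on $S$
and from $P_0$ off $S$. The law of $S$ does not depend on $\nu$, and $|S|$ is
distributed as $\Bin(n,p)$. Fix $S$ with $|S| \le m$, and let $\epsilon$ be the
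average error given $S$.

Draw a uniformly random ordered pair $(V,W)$ of distinct indices. For
$j = 0, \ldots, m$, run the estimator on independent observations with law $P_0$
off $S$, law $P_V$ at the first $j \wedge |S|$ positions of $S$, and law $P_W$
on the rest of $S$. Let $a_j$ be the probability that $\est \in A_V$, averaged
over $(V,W)$. Then
\[
  a_m = 1 - \epsilon,
  \qquad
  a_{j+1} \le e^\alpha a_j + \delta,
  \qquad
  a_0 \le \frac{\epsilon}{N - 1}.
\]
The first relation is the definition of $\epsilon$. The second
is~\eqref{eqn:dp}, since for each $(V,W)$ consecutive product laws differ in at
most one factor. For the third, note that at $j = 0$ the data are generated from
$W$ alone. The event $\est \in A_V$ requires $\est \notin A_W$, which has
probability $\epsilon$. Given $W$ and $\est$, the index $V$ is uniform on $N-1$
values, and by disjointness at most one of them has $\est \in A_V$.

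Iterating the recursion gives
\[
  1 - \epsilon \le \frac{e^{\alpha m} \epsilon}{N - 1} + \delta_m,
  \qquad \text{so} \qquad
  \epsilon \ge \frac{1 - \delta_m}{1 + e^{\alpha m}/(N - 1)}.
\]
Averaging over $S$, with the error bounded below by zero when $|S| > m$,
proves~\eqref{eqn:packing}.

The right side of~\eqref{eqn:original} equals
$(\frac{1}{2} - e^\alpha \delta_m)/(1 + e^{\alpha m}/(N-1))$, and
$q(1 - \delta_m) \ge \frac{1}{2} - e^\alpha \delta_m$ for every
$q \in [\frac{1}{2}, 1]$. So~\eqref{eqn:original} follows
from~\eqref{eqn:packing} and the next lemma. \qed

\begin{lemma}
  \label{lemma:median}
  If $m = \lceil np \rceil$, then $\P(\Bin(n,p) \le m) \ge 1/2$.
\end{lemma}

This is classical~\cite{JS,KB}, and~\cite{BD} uses it without proof. We include
a reflection argument with exponential waiting times, in the spirit of
Siegel~\cite{Siegel}.

\begin{proof}
  The cases $m = 0$ and $m = n$ are trivial, and by monotonicity we may take
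  $p = m/n$. Define $\tau$ by $1 - e^{-\tau} = p$. The probability in question
  is $\P(Z > \tau)$, where $Z$ is the $(m+1)$st smallest of $n$ independent
  standard exponential variables. The density of $Z$ is proportional to
  $(1 - e^{-z})^m e^{-(n-m)z}$. Its logarithm $\phi$ has derivative
  $\phi'(z) = m/(e^z - 1) - (n - m)$, which is convex and vanishes at $\tau$.
  Hence $\phi'(\tau + h) + \phi'(\tau - h) \ge 0$ for $0 \le h < \tau$.
  Integrating gives $\phi(\tau + h) \ge \phi(\tau - h)$, and so
  $\P(Z > \tau) \ge \P(Z < \tau)$.
\end{proof}

\subsection{The packing bound implies the median bound}
\label{sec:necessity}

This subsection only supports a remark in Section~\ref{sec:summary}; none of the
proofs above uses it. Fix $n$ and $p$, and let $m = \lceil np \rceil$. Take an
integer $c \ge 1$ and a multiple $b \ge 2c$ of $c$, and set $N = b^{m+1}/c$. Let
$P_\nu$ be the point mass at $\nu$ for $\nu = 0, \ldots, N$, and take
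$\cV = \{1, \ldots, N\}$ and $A_\nu = \{\nu\}$. If $\nu \in \cV$ occurs $K_\nu$
times in the sample, release it with probability proportional to
$b^{K_\nu \wedge (m+1)}$.

Changing one entry changes each weight by a factor of at most $b$, and the total
weight always lies in $[N, (1 + nc)N]$. The channel is therefore $(\alpha,0)$-DP
with $e^\alpha = b(1 + nc)$. Under $P_{\theta_\nu}$, it errs with probability at
most $1/c$ when $K_\nu > m$, so $\perr \le \P(\Bin(n,p) \le m) + 1/c$. As
$b \to \infty$, we have $N e^{-\alpha m} = b/(c(1 + nc)^m) \to \infty$, and the
right side of~\eqref{eqn:original} tends to $1/2$. Letting $c \to \infty$ then
recovers Lemma~\ref{lemma:median}.

\begin{thebibliography}{99}

\bibitem{ASZ}
J.~Acharya, Z.~Sun, and H.~Zhang.
Differentially private Assouad, Fano, and Le Cam.
In \emph{Algorithmic Learning Theory}, 2021. arXiv:2004.06830.

\bibitem{BD}
R.~F. Barber and J.~C. Duchi.
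Privacy and statistical risk: Formalisms and minimax bounds.
arXiv:1412.4451, 2014.

\bibitem{BBKN}
A.~Beimel, H.~Brenner, S.~P. Kasiviswanathan, and K.~Nissim.
Bounds on the sample complexity for private learning and private data release.
\emph{Machine Learning}, 94:401--437, 2014.

\bibitem{CWZ}
T.~T. Cai, Y.~Wang, and L.~Zhang.
The cost of privacy: Rates of convergence for parameter estimation with
differential privacy. arXiv:1902.04495, revised version.

\bibitem{DKMMN}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation.
In \emph{EUROCRYPT}, 2006.

\bibitem{DMNS}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography Conference}, 2006.

\bibitem{HT}
M.~Hardt and K.~Talwar.
On the geometry of differential privacy.
In \emph{ACM Symposium on Theory of Computing}, 2010.

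\bibitem{JS}
K.~Jogdeo and S.~M. Samuels.
Monotone convergence of binomial probabilities and a generalization of
Ramanujan's equation.
\emph{Annals of Mathematical Statistics}, 39:1191--1195, 1968.

\bibitem{KB}
R.~Kaas and J.~M. Buhrman.
Mean, median and mode in binomial distributions.
\emph{Statistica Neerlandica}, 34:13--18, 1980.

\bibitem{LGG}
C.~Lalanne, A.~Garivier, and R.~Gribonval.
On the statistical complexity of estimation and testing under privacy
constraints.
\emph{Transactions on Machine Learning Research}, 2023. arXiv:2210.02215.

\bibitem{Siegel}
A.~Siegel.
Median bounds and their application.
\emph{Journal of Algorithms}, 38:184--236, 2001.

\bibitem{Tsybakov}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem{Vadhan}
S.~Vadhan.
The complexity of differential privacy.
In \emph{Tutorials on the Foundations of Cryptography}. Springer, 2017.

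\end{thebibliography}

\end{document}
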